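\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,titlesec}
\usepackage[authoryear,round]{natbib}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\vc}{v_{\mathfrak c}}
\newcommand{\Pc}{\Phi^{\mathfrak c}}

\begin{document}

\title{\textbf{\Large Short Proofs for Quickest Detection\\ with Finitely Many Observation Rights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent\textbf{Abstract:} Bayraktar and Kravitz solved the Wiener disorder problem for an agent who chooses the times of $n$ observations, with rights granted either at once or by a Poisson process. They also proved convergence to the continuously observed problem. We give short proofs of these results. One induction yields the value functions and optimal strategies in both models. A coupling shows that sampling every $h$ units of time costs no more than an extra delay of $2h$, so the values converge uniformly and at an explicit rate. Extended weak convergence of the odds processes follows from a deterministic inequality.

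\medskip\noindent\textbf{Keywords:} Coupling; Extended weak convergence; Observation rights; Wiener disorder problem.

\medskip\noindent\textbf{Subject Classifications:} 62L15; 60G40; 60G35.
}

\section{INTRODUCTION}

Quickest detection asks for an alarm that follows a hidden change in a signal closely, while seldom preceding it. The Bayesian theory goes back to \cite{Sh}. In the continuous time model the signal is $X_t=B_t+\alpha(t-\Theta)^+$, where $B$ is a Wiener process and $\Theta$ is an independent disorder time. The time $\Theta$ equals zero with probability $p$ and is otherwise exponential with rate $\lambda$. An alarm at time $t$ incurs the loss
\[
\ell(t)\triangleq 1_{\{t<\Theta\}}+c(t-\Theta)^+ .
\]
An agent who sees the whole path should stop when the posterior odds of disorder reach a fixed level.

Several papers ration the observations. In \cite{Da}, the signal is seen at prescribed times only. In \cite{GBL}, time is discrete and sampling rights are limited. In \cite{BK}, which we call BK, the agent chooses $n$ observation times adaptively. The main result of BK has three parts.
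\begin{itemize}
\item[(i)] Whether the rights come as a lump sum or by Poisson arrivals, the value and the conditional values are iterates of jump operators. The minimizers in these operators give an optimal strategy (their Propositions 2.3, 4.2, 4.3 and Corollaries 2.1, 4.1).
\item[(ii)] The lump sum values, and the values for a grid of vanishing mesh, converge to Shiryaev's value (their Corollary 3.2).
\item[(iii)] The grid odds processes converge to Shiryaev's diffusion in the extended weak sense of \cite{Al} (their Proposition 3.5 and Corollary 3.1).
\end{itemize}
For (i), BK first modify a strategy so that it does not stop with rights in hand, and then prove two inequalities for each model. For (iii), they verify Aldous's martingale criteria by moment estimates. They deduce (ii) from (iii) and Aldous's stability theorem for optimal stopping. In \cite{BEG}, Proposition 2.5, a shorter proof of the lump sum recursion is given for a model with observation costs. It pastes together nearly optimal strategies, and optimality is verified separately. Part (ii) can also be approached through the general stability results of \cite{CT}, which require convergence of the processes and give no rate.

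We prove the three parts directly. For (i), the candidate values are nonpositive, so an alarm can be compared pointwise with an observation made at the same instant. No strategy has to be modified or pasted, and a single induction covers both inequalities in both models. For (ii), we join grid observations by Brownian bridges and apply Shiryaev's rule to the resulting path. This needs no convergence of processes. For mesh $h$ it bounds the error by $O(h)$, whereas Section 6.1 of BK anticipates $O(h^{1/2})$. For (iii), the grid odds lie within a factor $e^{\alpha^2h/8}$ of Shiryaev's statistic for the polygonal path, so convergence holds path by path. Apart from textbook facts about Wiener and Poisson processes, we quote only the optimality of Shiryaev's rule, and only for (ii). We do not revisit the numerical sections of BK or their passage to infinitely many arrivals.

Several ingredients are borrowed. The operators and the optimal rule are those of BK, and the method of jump operators comes from \cite{Dav} and \cite{BDK}. Lemma \ref{risk} is the usual change of measure, as in \cite{Da}. Lemma \ref{plan} is the familiar description of stopping times of a jump filtration; see \cite{Br}. We prove both lemmas. The pathwise comparison of threshold rules under ordered drifts appears in \cite{EV}, Theorem 3.3, where it controls misspecified parameters; we combine it with bridges and a time shift to control sampling. Removing a randomization by Fubini's theorem is standard; see \cite{CT}, Lemma 7. Treating a filter as a continuous function of the observed path is the idea of \cite{Cl}.

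The paper is arranged as follows. Section \ref{setup} sets up both models and states (i), and Section \ref{limit} states (ii) and (iii). Sections \ref{proofs2} and \ref{proofs3} contain the proofs. Section \ref{app} is an appendix which expresses the Bayes risk through the odds.

\section{THE $n$-OBSERVATION PROBLEMS: SETUP, EXISTENCE OF OPTIMAL STRATEGIES}\label{setup}

Fix $\alpha,\lambda,c,\mu>0$ and $p\in[0,1)$, and put $\phi=p/(1-p)$. A negative drift is handled by changing the sign of $X$. Observation rights arrive at times $0=\eta_0\le\eta_1\le\dots\le\eta_n<\eta_{n+1}=\infty$. In the \emph{lump sum model}, $\eta_1=\dots=\eta_n=0$. In the \emph{Poisson model}, $\eta_1,\dots,\eta_n$ are the first $n$ jump times of a Poisson process of rate $\mu$.

We use two measures on the canonical space of $X$, $\Theta$ and the arrival times. Under the physical measure $P'$, the process $B_t=X_t-\alpha(t-\Theta)^+$ is a Wiener process, and $B$, $\Theta$ and the arrivals are independent. Under the reference measure $P$, the same holds with $X$ in place of $B$. The expectations are $E'$ and $E$.

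Given random times $0=\psi_0\le\psi_1\le\dots\le\psi_n<\psi_{n+1}=\infty$, let $\mb F^k$ be the filtration that records the arrivals and the first $k$ observations. That is, $\mc F^k_t$ is generated by the events
\begin{equation}\label{gen}
\{\eta_l\le s\}\quad(l\le n),\qquad \{\psi_l\le s,\ X_{\psi_l}\le a\}\quad(l\le k),\qquad\text{where } s\le t,\ a\in\mb R .
\end{equation}

\begin{definition}\label{strategy}
A \emph{strategy} consists of such times and an $\mb F^n$-stopping time $\tau$, where for each $k<n$ the time $\psi_{k+1}$ is an $\mb F^k$-stopping time with $\psi_{k+1}\ge\eta_{k+1}$.
\end{definition}

\begin{remark}
In the lump sum model this says that $\psi_{k+1}$ is a measurable function of $(\psi_l,X_{\psi_l})_{l\le k}$, as in BK. In the Poisson model, a literal reading of their Definition 4.1 lets $\psi_{k+1}$ use only the first $k+1$ arrivals. Their operators and their optimal strategy, however, revise a planned observation whenever another right arrives. Definition \ref{strategy} contains the literal class and also permits these revisions.
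\end{remark}

For $t\ge0$, put $\varphi(t,\phi)\triangleq e^{\lambda t}(\phi+1)-1$ and
\begin{equation}\label{j}
j(t,\phi,z)\triangleq \phi\,e^{\alpha z\sqrt t+(\lambda-\alpha^2/2)t}+\lambda t\int_0^1 e^{(\lambda t+\alpha z\sqrt t)s-\alpha^2ts^2/2}\,ds .
\end{equation}
The function $j$ is continuous and $j(0,\phi,z)=\phi$. With $0/0=0$, the \emph{odds process} of a strategy is given by $\Phi_0=\phi$ and
\begin{equation}\label{odds}
\begin{aligned}
\Phi_t&=\varphi(t-\psi_k,\Phi_{\psi_k}),\qquad \psi_k\le t<\psi_{k+1},\\
\Phi_{\psi_{k+1}}&=j\Big(\psi_{k+1}-\psi_k,\ \Phi_{\psi_k},\ \frac{X_{\psi_{k+1}}-X_{\psi_k}}{\sqrt{\psi_{k+1}-\psi_k}}\Big).
\end{aligned}
\end{equation}
The running cost is $g_t\triangleq e^{-\lambda t}(\Phi_t-\lambda/c)$. Its negative part has integral at most $1/c$, so all expectations below exist in $(-\infty,\infty]$.

\begin{lemma}\label{risk}
For every strategy,
\begin{equation}\label{bayes}
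E'[\ell(\tau)]=(1-p)\Big(1+c\,E\int_0^\tau g_t\,dt\Big).
\end{equation}
\end{lemma}
\begin{proof} See Section \ref{app}. \end{proof}

We therefore minimize $E\int_0^\tau g_t\,dt$ over strategies. The infimum is denoted by $V_n(\phi)$ in the lump sum model and by $\mathbf V_n(\phi)$ in the Poisson model.

The agent is in \emph{state} $(i,k)$, $0\le k\le i\le n$, when $i$ rights have arrived and $k$ have been spent. The candidate value $u_{i,k}(y,\phi)$ depends on the time $y\ge0$ since the last observation and on the odds $\phi\ge0$ at that observation. Put $\mu_i\triangleq\mu1_{\{i<n\}}$ and $Kw(t,\phi)\triangleq E[w(0,j(t,\phi,Z))]$, where $Z$ is standard normal. Set $u_{n+1,k}=u_{i,i+1}=0$, and define, by backward recursion on $i+k$,
\begin{align}
Q_{i,k}(t,y,\phi)&\triangleq\int_0^t e^{-(\lambda+\mu_i)s}\Big[\varphi(y+s,\phi)-\frac\lambda c+\mu_iu_{i+1,k}(y+s,\phi)\Big]ds\notag\\
&\qquad+e^{-(\lambda+\mu_i)t}Ku_{i,k+1}(y+t,\phi),\label{Q}\\
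u_{i,k}(y,\phi)&\triangleq\inf_{0\le t\le\infty}Q_{i,k}(t,y,\phi).\notag
\end{align}
Here and below, a term discounted over an infinite time is zero.

\begin{lemma}\label{reg}
Each $u_{i,k}$ is continuous, with values in $[-1/c,0]$. The function $Q_{i,k}(\cdot,y,\phi)$ has a smallest minimizer $t^*_{i,k}(y,\phi)$, which is bounded and Borel in $(y,\phi)$.
\end{lemma}
\begin{proof} See Section \ref{proofs2}. \end{proof}

\begin{remark}\label{dict}
BK use the current odds as a coordinate, so that $u_{i,k}(y,\phi)$ is their $\boldsymbol v^n_{i,k}(y,\varphi(y,\phi))$. Indeed, by Fubini's theorem, \eqref{Q} is their operator $J^e$ if $i=n$, $J^0$ if $k=i<n$, and $J^+$ if $k<i<n$. Their lump sum recursion is $v_{-1}=0$, $v_m=\inf_{t\ge0}Jv_{m-1}(t,\cdot)$, where
\[
Jw(t,\phi)=\int_0^te^{-\lambda s}\Big(\varphi(s,\phi)-\frac\lambda c\Big)ds+1_{\{t>0\}}e^{-\lambda t}E[w(j(t,\phi,Z))].
\]
The indicator does not affect the infimum when $w$ is bounded, continuous and nonpositive. Hence $v_{n-k}=u_{n,k}(0,\cdot)$.
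\end{remark}

The entrance time of state $(i,k)$, the information then available, and the proposed time of the next action are
\[
\sigma_{i,k}\triangleq\eta_i\vee\psi_k,\qquad \mc H_{i,k}\triangleq\mc F^k_{\sigma_{i,k}},\qquad r_{i,k}\triangleq\sigma_{i,k}+t^*_{i,k}(\sigma_{i,k}-\psi_k,\Phi_{\psi_k}).
\]

\begin{definition}
In state $(i,k)$, the \emph{minimizing rule} acts as follows. If $\eta_{i+1}\le r_{i,k}$, it passes to $(i+1,k)$ at time $\eta_{i+1}$. Otherwise it acts at time $r_{i,k}$: if $k<i$ it observes and passes to $(i,k+1)$, and if $k=i$ it sounds the alarm.
\end{definition}

\begin{proposition}\label{dpp}
In either model, let $0\le k\le i\le n$ and fix the first $k$ observation times of a strategy. Every strategy that begins with these times and has $\tau\wedge\psi_{k+1}\ge\sigma_{i,k}$ satisfies
\begin{equation}\label{main}
E\Big[\int_{\sigma_{i,k}}^\tau g_t\,dt\ \Big|\ \mc H_{i,k}\Big]\ \ge\ e^{-\lambda\sigma_{i,k}}\,u_{i,k}(\sigma_{i,k}-\psi_k,\Phi_{\psi_k})
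\end{equation}
on $\{\sigma_{i,k}<\eta_{i+1}\}$. The minimizing rule started from $(i,k)$ is such a strategy, and it attains equality. In particular,
\[
V_n(\phi)=u_{n,0}(0,\phi)=v_n(\phi),\qquad \mathbf V_n(\phi)=u_{0,0}(0,\phi),
\]
and the minimizing rule, started from $(n,0)$ and $(0,0)$ respectively, is optimal.
\end{proposition}
\begin{proof} See Section \ref{proofs2}. \end{proof}

Thus the right side of \eqref{main} is the essential infimum of the left side. This remains true if, as in BK, one forbids stopping with rights in hand, because the minimizing rule never does so.

\section{THE CONTINUOUS OBSERVATION LIMIT}\label{limit}

\subsection{Review of Shiryaev's Problem}

Let $C$ be the space of continuous paths on $\mb R_+$ that start at zero, with the topology of locally uniform convergence. For $x\in C$, define
\begin{equation}\label{S}
S_t(x)\triangleq\phi\,e^{Y_t}+\lambda\int_0^te^{Y_t-Y_s}\,ds,\qquad Y_t\triangleq\alpha x_t+(\lambda-\alpha^2/2)t .
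\end{equation}
By It\^o's formula, $\Pc\triangleq S(X)$ solves $d\Pc_t=\lambda(1+\Pc_t)\,dt+\alpha\Pc_t\,dX_t$. Section \ref{app} shows that $\Pc$ is the posterior odds process under continuous observation. It also shows that \eqref{bayes} holds for every stopping time of $X$, with $\Pc$ in place of $\Phi$. Let $\vc(\phi)$ be the infimum of $E\int_0^\tau e^{-\lambda t}(\Pc_t-\lambda/c)\,dt$ over these stopping times.

Shiryaev's theorem \citep[Theorem 22.1]{PS} states that there is a constant $\overline\phi\in(0,\infty)$, depending only on $\alpha,\lambda,c$, with the following property. If
\[
\tau^*(x)\triangleq\inf\{t\ge0: S_t(x)\ge\overline\phi\},
\]
then $\tau^*(X)$ minimizes $E'[\ell(\tau)]$ over all stopping times of $X$. We write $R^{\mathfrak c}$ for this minimum.

\subsection{The Grid Problem, and the Convergence Results}

Let $h>0$ and $[t]_h\triangleq h\lfloor t/h\rfloor$. Let $\Phi^h=S^h(X)$ be the process \eqref{odds} for the infinite schedule $\psi_k=kh$, and let $\widetilde\Phi^h_t\triangleq\Phi^h_{[t]_h}$. Since $j(h,\phi,\cdot)$ is strictly increasing, both processes generate the \emph{grid filtration} $\sigma(X_{kh}:kh\le t)$. Let $v^h(\phi)$ be the infimum of $E\int_0^\tau e^{-\lambda t}(\Phi^h_t-\lambda/c)\,dt$ over the stopping times of this filtration. For $h=1/n$, these objects are the $\widetilde\Phi^{\mathfrak D,n}$, $\widetilde\Phi^n$ and $\widetilde v^{\mathfrak D}_n$ of BK.

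\begin{proposition}\label{values}
For all $h>0$, $n\ge0$ and $\phi\ge0$,
\[
0\le v^h(\phi)-\vc(\phi)\le2(1+\overline\phi)h,\qquad
0\le V_n(\phi)-\vc(\phi)\le2(1+\overline\phi)h+\frac{e^{-\lambda nh}}c .
\]
In particular, the choice $h=(\log n)/(\lambda n)$ gives $\sup_\phi|v_n(\phi)-\vc(\phi)|=O(n^{-1}\log n)$.
\end{proposition}
\begin{proof} See Section \ref{proofs3}. \end{proof}

The \emph{prediction process} of a c\`adl\`ag process gives, at time $t$, the conditional law of the whole path given the past up to $t$. Its values are probability measures on the Skorokhod space, with the weak topology, and one takes its c\`adl\`ag version. \emph{Extended weak convergence}, written $\Rrightarrow$, means convergence in law of the processes together with their prediction processes. Note that $\Pc$ and $X$ generate the same filtration, because $Y_t-Y_s=\log(S_t/S_s)-\lambda\int_s^tdr/S_r$ for $0<s<t$.

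\begin{proposition}\label{extended}
Under $P$, as $h\to0$, we have $\Phi^h\Rrightarrow\Pc$ and $\widetilde\Phi^h\Rrightarrow\Pc$. In fact, the processes and suitable versions of their prediction processes converge locally uniformly for every path of $X$.
\end{proposition}
\begin{proof} See Section \ref{proofs3}. \end{proof}

\section{PROOFS FROM SECTION 2}\label{proofs2}

\begin{proof}[Proof of Lemma \ref{reg}]
Assume that $u_{i+1,k}$ and $u_{i,k+1}$ are continuous with values in $[-1/c,0]$. Write $\rho=\lambda+\mu_i$ and $Q(t)=Q_{i,k}(t,y,\phi)$. By bounded convergence, $Q_{i,k}$ is continuous on $\mb R_+^3$. Clearly $Q(0)\le0$. The bracket in \eqref{Q} is at least $-\rho/c$, so $cQ(t)\ge-(1-e^{-\rho t})-e^{-\rho t}=-1$.

Choose $T$ with $\varphi(T,0)=(\rho+1)/c$. The bracket is at least $1/c$ for $s\ge T$. Hence, for $T+2\le t\le\infty$,
\[
c\,(Q(t)-Q(T))\ge2e^{-\rho(T+2)}-e^{-\rho t}>0 .
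\]
So all minimization takes place in the fixed compact interval $[0,T+2]$. It follows that $u_{i,k}$ is continuous and that a smallest minimizer exists. Finally, the set $\{t^*_{i,k}\le s\}=\{\min_{t\le s}Q_{i,k}(t,\cdot,\cdot)=u_{i,k}\}$ is closed for each $s$.
\end{proof}

The next lemma says that, until another right arrives, the time of the next action is known in advance.

\begin{lemma}\label{plan}
For any strategy and $0\le k\le i\le n$, the time $\zeta\triangleq\tau\wedge\psi_{k+1}$ is an $\mb F^k$-stopping time. Moreover, $\zeta\wedge\eta_{i+1}=r\wedge\eta_{i+1}$ for some $\mc H_{i,k}$-measurable $r$ with values in $[0,\infty]$.
\end{lemma}
\begin{proof}
By \eqref{gen}, $\mc F^n_t$ and $\mc F^k_t$ have the same trace on the event $\{t<\psi_{k+1}\}\in\mc F^k_t$. Hence $\{t<\zeta\}\in\mc F^k_t$. Likewise, each generator of $\mc F^k_t$ either belongs to $\mc H_{i,k}$ or is disjoint from $\{t<\eta_{i+1}\}$. So $\{\zeta\le t\}$ agrees on $\{t<\eta_{i+1}\}$ with some $\Gamma_t\in\mc H_{i,k}$. Take $r(\omega)=\inf\{t\in\mb Q_+:\omega\in\Gamma_t\}$.
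\end{proof}

Let $\mb G=(\mc G_t)$ be the filtration generated by $X$ and the arrivals. By induction on $k$, each $\psi_k$ is a $\mb G$-stopping time and $\mb F^k\subset\mb G$. Under $P$, we apply the strong Markov property to $X$ in the filtration $\mc G_t\vee\sigma(\eta_1,\dots,\eta_n)$, and to the arrivals in $\mb G$. This gives two facts.
\begin{itemize}
\item[(M1)] $X_{\psi_k+\cdot}-X_{\psi_k}$ is a Wiener process independent of $\mc F^k_\infty\vee\sigma(X_{\cdot\wedge\psi_k})$.
\item[(M2)] Given $\mc H_{i,k}$, on $\{\sigma_{i,k}<\eta_{i+1}\}$, the time $\eta_{i+1}-\sigma_{i,k}$ is exponential with rate $\mu_i$. Rate zero means that it is infinite.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{dpp}]
\textbf{Step 1. The inequality.} For an arbitrary strategy, let
\[
A_{i,k}\triangleq\{\sigma_{i,k}\le\tau\wedge\psi_{k+1},\ \sigma_{i,k}<\eta_{i+1}\}\in\mc H_{i,k}
\]
be the event that state $(i,k)$ is visited, and put $A_{n+1,k}=A_{i,i+1}=\emptyset$. We prove \eqref{main} on $A_{i,k}$ by backward induction on $i+k$. Write $\sigma=\sigma_{i,k}$, $\eta=\eta_{i+1}$ and $\zeta=\tau\wedge\psi_{k+1}$. The event $A_{i,k}$ splits into three parts.
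\begin{itemize}
\item[(a)] A right arrives: $\eta\le\zeta$ and $\eta<\infty$. This part is $A_{i,k}\cap A_{i+1,k}$, and on it $\sigma_{i+1,k}=\eta$.
\item[(b)] The agent observes: $\zeta=\psi_{k+1}<\eta$. This part is $A_{i,k}\cap A_{i,k+1}$, and on it $\sigma_{i,k+1}=\zeta$.
\item[(c)] On the rest, $\tau=\zeta\le\eta$, and no cost accrues after $\zeta$.
\end{itemize}
For $i=k=n$ only (c) occurs, so the argument below also starts the induction.

Let $\xi$ be the odds that an observation at time $\zeta$ would produce, that is, the second line of \eqref{odds} with $\zeta$ in place of $\psi_{k+1}$. On (a) and (b), apply the induction hypothesis, noting that $\mc H_{i+1,k}$ and $\mc H_{i,k+1}$ contain $\mc H_{i,k}$. On (c), use $0\ge u_{i,k+1}$. We find that the left side of \eqref{main} is at least
\begin{equation}\label{step}
E\Big[\int_\sigma^{\zeta\wedge\eta}g_t\,dt+1_{\{\eta\le\zeta\}}e^{-\lambda\eta}u_{i+1,k}(\eta-\psi_k,\Phi_{\psi_k})+1_{\{\zeta<\eta\}}e^{-\lambda\zeta}u_{i,k+1}(0,\xi)\ \Big|\ \mc H_{i,k}\Big].
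\end{equation}
In the integral, $\Phi_t=\varphi(t-\psi_k,\Phi_{\psi_k})$. The variables $\zeta$, $\eta$, $\psi_k$ and $\Phi_{\psi_k}$ are $\mc F^k_\infty$-measurable. So, by (M1), we may replace $u_{i,k+1}(0,\xi)$ by $Ku_{i,k+1}(\zeta-\psi_k,\Phi_{\psi_k})$. By Lemma \ref{plan}, we may then replace $\zeta$ by $r$, and $r\ge\sigma$ on $A_{i,k}$. Now every variable except $\eta$ is $\mc H_{i,k}$-measurable. Integrating out $\eta$ by (M2) turns \eqref{step} into
\[
e^{-\lambda\sigma}Q_{i,k}(r-\sigma,\ \sigma-\psi_k,\ \Phi_{\psi_k}).
\]
Since $Q_{i,k}\ge u_{i,k}$, this proves \eqref{main}.

\textbf{Step 2. Equality.} To see that the minimizing rule started from $(i,k)$ is a strategy, write it as follows. For $l=k,\dots,n$ in turn, put
\[
a_l=\min\{r_{m,l}:\ i\vee l\le m\le n,\ r_{m,l}<\eta_{m+1}\},\qquad\psi_{l+1}=a_l\vee\eta_{l+1},
\]
and let $\tau=\min\{a_l: k\le l\le n,\ a_l<\eta_{l+1}\}$. The index $n$ qualifies in both minima, so they are finite. The formula also assigns observation times after the alarm, which do not affect the cost. Each $r_{m,l}$ is $\mc H_{m,l}$-measurable and at least $\sigma_{m,l}$, so it is an $\mb F^l$-stopping time. Hence so are $a_l$ and $\psi_{l+1}$, and $\tau$ is an $\mb F^n$-stopping time. Also $\tau\wedge\psi_{k+1}\ge a_k\ge\sigma_{i,k}$.

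Step 1 used only two inequalities besides the induction hypothesis, and both are equalities for this rule. Indeed, in each state $(m,l)$ that it visits, we can take $r=r_{m,l}$, for which $Q_{m,l}=u_{m,l}$. Moreover, (c) occurs only if $l=m$, and then $u_{m,l+1}=0$. So the same induction gives equality in \eqref{main}.
\end{proof}

\begin{remark}
In the lump sum model, case (a) and (M2) are not needed, and $r=\zeta$. If the $n$ observation times are chosen by Borel $\epsilon$-minimizers, each step loses at most $\epsilon$, so the strategy is $n\epsilon$-optimal. The same holds if, as in Corollary 2.1 of BK, one uses $\epsilon$-minimizers for $J$ and reads $t=0$ as an immediate alarm. In that case the cost of the alarm, zero, is within $\epsilon$ of the value.
\end{remark}

\section{PROOFS FROM SECTION 3}\label{proofs3}

For $x\in C$, let $I_hx$ be the polygonal path that agrees with $x$ at the times $0,h,2h,\dots$.

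\subsection{Convergence of the Values, by Coupling}

\begin{proof}[Proof of Proposition \ref{values}]
Every alarm time considered is a stopping time of $X$, so its risk is at least $R^{\mathfrak c}$. The lower bounds now follow from \eqref{bayes}, which also holds for the infinite grid (Section \ref{app}).

For the upper bounds, work under $P'$ and write $X=B+D$ with $D_t=\alpha(t-\Theta)^+$. The process of Brownian bridges $b\triangleq B-I_hB$ is independent of $(I_hB,\Theta)$, and hence of $(I_hX,\Theta)$. Let $\theta x\triangleq x_{h+\cdot}-x_h$, and consider the two paths
\[
U\triangleq\theta(I_hX+b)=\theta B+\theta I_hD,\qquad U^\circ\triangleq\theta B+D .
\]
The pair $(U^\circ,\Theta)$ has the law of $(X,\Theta)$, so $E'[\ell(\tau^*(U^\circ))]=R^{\mathfrak c}$.

Off the grid, the slope of $\theta I_hD$ at time $t$ is the average of $\alpha1_{\{s>\Theta\}}$ over $s$ in a grid cell contained in $[t,t+2h]$. This slope is nonnegative, equals $\alpha$ for $t>\Theta$, and vanishes for $t<\Theta-2h$. Thus $U-U^\circ$ is nondecreasing and vanishes on $[0,(\Theta-2h)^+]$. By \eqref{S}, $S_t(x)$ increases with the increments of $x$ and depends only on $x$ up to time $t$. Therefore $\tau^*(U)\le\tau^*(U^\circ)$, with equality if $\tau^*(U)+2h<\Theta$. Comparing false alarms and delays separately, we obtain
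\[
\ell\big(\tau^*(U)+2h\big)\le\ell\big(\tau^*(U^\circ)\big)+2ch .
\]
Take expectations. By the independence of $b$ and Fubini's theorem, there is a fixed path $\beta\in C$ such that
\begin{equation}\label{2ch}
\tau\triangleq\tau^*\big(\theta(I_hX+\beta)\big)+2h\qquad\text{satisfies}\qquad E'[\ell(\tau)]\le R^{\mathfrak c}+2ch .
\end{equation}
The event $\{\tau\le t\}$ is empty for $t<2h$. Otherwise it is determined by $I_hX$ on $[0,t-h]$, and hence by the observations made by time $t$. So $\tau$ is a stopping time of the grid filtration.

The alarm time $\tau\wedge nh$ needs only the $n$ observations at $h,\dots,nh$. Since $\ell(\tau\wedge nh)\le\ell(\tau)+1_{\{\Theta>nh\}}$, its risk is at most $R^{\mathfrak c}+2ch+(1-p)e^{-\lambda nh}$. By \eqref{bayes} and $1/(1-p)=1+\phi$, this bound and \eqref{2ch} give the two upper bounds with $\phi$ in place of $\overline\phi$. That suffices if $\phi<\overline\phi$. If $\phi\ge\overline\phi$, then $\tau^*=0$ needs no observation, and all three values are zero.
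\end{proof}

\subsection{Convergence of the Odds, Path by Path}

\begin{proof}[Proof of Proposition \ref{extended}]
Suppose that $x$ has increment $z\sqrt h$ over $[kh,(k+1)h]$. By \eqref{S},
\[
S_{(k+1)h}(I_hx)=S_{kh}(I_hx)\,e^{\alpha z\sqrt h+(\lambda-\alpha^2/2)h}+\lambda h\int_0^1e^{(\lambda h+\alpha z\sqrt h)s-\alpha^2hs/2}\,ds .
\]
The recursion for $S^h(x)$, given by \eqref{j}, differs only in having $s^2$ for the last $s$ in the exponent. Since $0\le s-s^2\le1/4$, induction on $k$ gives
\begin{equation}\label{sandwich}
S_{kh}(I_hx)\ \le\ S^h_{kh}(x)\ \le\ e^{\alpha^2h/8}\,S_{kh}(I_hx).
\end{equation}
On $[kh,(k+1)h)$, the path $S^h(x)$ moves by at most $(e^{\lambda h}-1)(1+S^h_{kh}(x))$. The map $S$ is continuous for locally uniform convergence, and $I_{h_m}x_m\to x$ whenever $h_m\to0$ and $x_m\to x$ in $C$. Consequently,
\begin{equation}\label{cc}
h_m\to0\ \text{ and }\ x_m\to x\quad\Longrightarrow\quad S^{h_m}(x_m)\to S(x)\ \text{ locally uniformly}.
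\end{equation}

For $x,w\in C$, define the concatenation $(x\oplus_tw)_s\triangleq x_{s\wedge t}+w_{(s-t)^+}$. As an element of $C$, it is continuous in $t$. Let $W$ be a Wiener process, and put
\[
\Pi_t(x)\triangleq\text{law of }S(x\oplus_tW),\qquad \Pi^h_t(x)\triangleq\text{law of }S^h(x\oplus_{[t]_h}W).
\]
By independence of increments, $\Pi_t(X)$ and $\Pi^h_t(X)$ are the conditional laws of $\Pc$ and $\Phi^h$ given $X$ up to times $t$ and $[t]_h$, respectively. The second depends only on the grid values up to $t$, so it is also the conditional law given those values. Moreover, $\Pi(x)$ is continuous in $t$ by bounded convergence, and $\Pi^h(x)$ is a right continuous step function. So $\Pi(X)$ and $\Pi^h(X)$ are the prediction processes.

Fix $x$, and let $h_m\to0$ and $t_m\to t$. By \eqref{cc}, $S^{h_m}(x\oplus_{[t_m]_{h_m}}w)\to S(x\oplus_tw)$ for every $w\in C$. By bounded convergence, $\Pi^{h_m}_{t_m}(x)\to\Pi_t(x)$ weakly. The sequences were arbitrary and $\Pi(x)$ is continuous, so $\Pi^h(x)\to\Pi(x)$ locally uniformly, in any metric for the weak topology. Thus $(\Phi^h,\Pi^h(X))\to(\Pc,\Pi(X))$ for every path, and therefore in law. The piecewise constant version of $S^h$ also satisfies \eqref{cc}, so the same argument applies to $\widetilde\Phi^h$.
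\end{proof}

\section{APPENDIX: POSTERIOR ODDS AND BAYES RISK}\label{app}

\begin{proof}[Proof of Lemma \ref{risk}]
We first treat continuous observation. Put $L_t=e^{\alpha X_t-\alpha^2t/2}$. Given $\Theta=s$, the density of $P'$ with respect to $P$ on $\mc G_t$ is $L_t/L_{s\wedge t}$, by the Cameron--Martin formula. Integrating over $s$ gives, for $A\in\mc G_t$,
\[
P'(A,\ \Theta\le t)=(1-p)e^{-\lambda t}E[1_A\Pc_t],\qquad P'(A,\ \Theta>t)=(1-p)e^{-\lambda t}P(A).
\]
So $\Pc_t$ is the posterior odds given $\mc G_t$. For any $\mb G$-stopping time $\tau$, we get
\begin{align*}
E'[(\tau-\Theta)^+]&=\int_0^\infty P'(\tau>t,\ \Theta\le t)\,dt=(1-p)\int_0^\infty e^{-\lambda t}E[1_{\{\tau>t\}}\Pc_t]\,dt,\\
P'(\tau<\Theta)&=(1-p)\int_0^\infty\lambda e^{-\lambda s}P(\tau<s)\,ds=(1-p)\Big(1-E\int_0^\tau\lambda e^{-\lambda t}\,dt\Big).
\end{align*}
Together these give \eqref{bayes} with $\Pc$ in place of $\Phi$.

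It remains to show that $E[1_{\{\tau>t\}}\Pc_t]=E[1_{\{\tau>t\}}\Phi_t]$ for a strategy. Let $W$ be the Wiener process in (M1). By \eqref{S},
\[
\Pc_{\psi_k+t}=\Pc_{\psi_k}\,e^{\alpha W_t+(\lambda-\alpha^2/2)t}+\lambda t\int_0^1e^{\alpha(W_t-W_{t-ts})+(\lambda-\alpha^2/2)ts}\,ds .
\]
Averaging over $W$ gives $\varphi(t,\Pc_{\psi_k})$. Averaging over $W$ given $W_t=z\sqrt t$ gives $j(t,\Pc_{\psi_k},z)$, because $W_t-W_{t-ts}$ is then normal with mean $sz\sqrt t$ and variance $ts(1-s)$. Both averages are affine in $\Pc_{\psi_k}$. The time $\psi_{k+1}-\psi_k$ is $\mc F^k_\infty$-measurable, and $\mc F^{k+1}_\infty=\mc F^k_\infty\vee\sigma(W_{\psi_{k+1}-\psi_k})$. Hence (M1) and induction on $k$ yield
\[
E[\Pc_{\psi_k}\mid\mc F^k_\infty]=\Phi_{\psi_k},\qquad E[\Pc_t\mid\mc F^k_\infty]=\Phi_t\ \text{ on }\{\psi_k\le t<\psi_{k+1}\}.
\]
Integrate the second identity over $\{\psi_k\le t<\tau\wedge\psi_{k+1}\}$, which lies in $\mc F^k_\infty$ by Lemma \ref{plan}, and sum over $k$. The same argument applies to the infinite schedule $\psi_k=kh$.
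\end{proof}

\renewcommand{\refname}{{\large\bf REFERENCES}}
\end{document}
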